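# Weight Matrices and Efficiency in Multi-Equation Nonparametric Least Squares

Claude

*Autonomous unpublished manuscript*

This paper asks which weight matrix should be used when a system of nonparametric regressions with common regressors is estimated by least squares, subject to a Sobolev norm bound on each equation. The bounds and the true functions are fixed, the true functions satisfy the bounds strictly, and estimators are compared by asymptotic integrated squared error. In contrast to Zellner's theorem, generalized least squares (GLS) strictly improves on separate estimation in every equation whose error is correlated with another. In contrast to Aitken's theorem, other weights strictly improve on GLS in all equations at once, even when the errors are independent. We obtain the sharp efficiency bound over all positive definite weight matrices. It can be approached in every equation simultaneously, it is never attained, and evaluating it is NP-hard. The weights that approach it depend on the unknown norms, and no single weight matrix dominates GLS for all values of these norms.

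Keywords: nonparametric regression, seemingly unrelated regressions, Sobolev least squares, generalized least squares, efficiency bound, operator monotone functions, maximum cut

## TABLE OF CONTENTS

1. Introduction
2. Sobolev Space Results
3. Multi-Equation Sobolev Least Squares
4. Choice of the Weight Matrix
5. Concluding Remarks

Footnotes; Bibliography; Appendix 1 - Proofs; Appendix 2 - Calculation of Eigenvalue Counts

## 1. INTRODUCTION

This paper determines how much can be gained by weighting in the multi-equation estimator of Yatchew and Bos (1997, Section 3.2). That estimator minimizes a sum of squared residual vectors, weighted by a matrix $\Lambda$, subject to a bound $L_i$ on the squared Sobolev norm of each regression function. Its authors mention possible efficiency gains and suggest replacing $\Lambda$ by an estimate of the inverse error covariance $\Sigma^{-1}$. Their rate of convergence, however, is the same for every $\Lambda$. Linear regression suggests two answers: $\Sigma^{-1}$ should be the best weight (Aitken (1935)), and since all equations have the same regressors it should be no better than the identity (Zellner (1962)). Both are wrong here.

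We consider $p\ge2$ equations with i.i.d. data, smoothness of order $m$, and a fixed true function $f_o$ whose *slacks* $\Delta_i=L_i-\|f_{oi}\|_{Sob}^2$ are positive. Let $\mathcal E_i(\Lambda)$ be the limiting ratio of the integrated squared error in equation $i$ to its value under separate estimation, and let $\alpha=2m/(2m+1)$. There are two main results. First, if $R_i^2$, the squared multiple correlation of the $i$-th error with the others, is positive, then

$$(1-R_i^2)^\alpha<\mathcal E_i(\Sigma^{-1})<1 .$$

Second, for every $\Sigma$ and every $i$,

$$\inf_{\Lambda\succ0}\mathcal E_i(\Lambda)=\left(\frac{\Delta_i}{\Sigma_{ii}\,Q}\right)^{\alpha},\qquad Q=\max_{s\in\{-1,1\}^p}\sum_{j,k}s_js_k\,\Sigma^{jk}\sqrt{\Delta_j\Delta_k}.$$

One sequence of weights approaches the infimum in all equations, and no weight attains it in any equation. For example, with independent errors, equal variances and equal slacks, suitable weights multiply the error of every equation by a factor arbitrarily close to $p^{-\alpha}$.

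The reason is that least squares uses up the slack by fitting noise. A given amount of roughness costs less in squared error when it is placed at a higher frequency, and the weight matrix controls where it is placed. The difficult step is to show that no weight matrix beats the bound, even in one equation at the expense of the others. We reduce this to the operator monotonicity of an implicitly defined function.

Section 2 records the facts about Sobolev spaces that we need. Section 3 defines the estimator and expresses its limiting error in terms of $\Lambda$. Section 4 contains the main results, and shows in what sense GLS remains undominated. Proofs are in the appendices.

Joint smoothing of correlated responses is studied by Fessler (1991), Smith and Kohn (2000), Koop, Poirier and Tobias (2005) and Solnon, Arlot and Bach (2012). The closest work on efficiency is Wang, Guo and Brown (2000), who show that joint spline estimates have smaller posterior variances than separate ones; see Chen, Fan and Wang (2026) for kriging. Banert et al. (2025) show that inverse covariance weighting is optimal for average risk when the penalty is optimized as well. Those comparisons average over a distribution for the regression function, whereas ours hold at each interior function. For norm constrained least squares, Chatterjee (2014), Page and Grünewälder (2019), Wei, Fang and Wainwright (2020) and Shang (2026) bound the error up to constant factors, which cannot rank weight matrices. We know of no earlier efficiency bound for this problem.

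Throughout, $\Sigma^{jk}$ is an entry of $\Sigma^{-1}$ and $e_i$ is a coordinate vector. For symmetric matrices, $A\succ B$ (respectively $A\succeq B$) means that $A-B$ is positive definite (semidefinite).

## 2. SOBOLEV SPACE RESULTS

Fix integers $m,q\ge1$. Let $\mathcal H^m$ be the Sobolev space on $[0,1]^q$ with inner product

$$\langle f,g\rangle_{Sob}=\sum_{j\in\{0,\dots,m\}^q}\int\partial^jf\,\partial^jg .$$

It is the tensor product of $q$ univariate Sobolev spaces, and its elements are continuous. Each point $x$ has a representor $r_x$ satisfying $\langle r_x,f\rangle_{Sob}=f(x)$, and $x\mapsto r_x$ is continuous in norm (Yatchew and Bos (1997, Theorems 2.1-2.3 and their proofs)). We write

$$\epsilon=\frac1{2m},\qquad\alpha=\frac1{1+\epsilon},\qquad V=\frac{1-\epsilon}{\epsilon}=2m-1 .$$

Let $P_x$ have a continuous, strictly positive density $p_x$ on $[0,1]^q$. The operator $S$ defined by $\langle f,Sg\rangle_{Sob}=\int fg\,dP_x$ is injective and of trace class. Hence $\mathcal H^m$ has an orthonormal basis $\{\phi_k\}$ with $S\phi_k=\phi_k/a_k$ and $0<a_k\to\infty$. Let $N(\tau)=\#\{k:a_k\le\tau\}$.

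**THEOREM 2.1:** *As $\tau\to\infty$, $N(\tau)\sim C_x\,\tau^\epsilon(\log\tau)^{q-1}$, where $C_x=\dfrac{\epsilon^{q-1}}{\pi^q(q-1)!}\displaystyle\int p_x^\epsilon$.* ■

Results of this type are classical (see Karol', Nazarov and Nikitin (2008)), and Appendix 2 gives a short derivation. Define a rate and a measure on $(0,\infty)$ by

$$\kappa_T=\left[\frac{\pi\epsilon^2C_x}{\sin\pi\epsilon}\,\frac{(\alpha\log T)^{q-1}}{T}\right]^{\alpha},\qquad d\omega(u)=\frac{\sin\pi\epsilon}{\pi\epsilon}\,u^{\epsilon-1}du .$$

Up to its constant, $\kappa_T$ is the rate for tensor product spaces found by Lin (2000). Note that $\kappa_T\to0$ and $T\kappa_T\to\infty$.

**COROLLARY 2.2:** *If $\varphi$ is continuous on $[0,\infty)$ and $(1+u)\varphi(u)$ is bounded, then*

$$\frac1{T\kappa_T}\sum_k\varphi(\kappa_Ta_k)\to\int\varphi\,d\omega.\quad■$$

The measure is normalized so that $\int(1+su)^{-1}d\omega=s^{-\epsilon}/\epsilon$. Partial fractions then give, for $s,t>0$,

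$$\int\frac{u\,d\omega}{(1+su)(1+tu)}=\frac{t^{-\epsilon}-s^{-\epsilon}}{\epsilon(s-t)},\qquad\int\frac{d\omega}{(1+su)(1+tu)}=\frac{s^{1-\epsilon}-t^{1-\epsilon}}{\epsilon(s-t)}.\tag{2.1}$$

At $s=t$ these integrals equal $s^{-1-\epsilon}$ and $Vs^{-\epsilon}$ respectively.

## 3. MULTI-EQUATION SOBOLEV LEAST SQUARES

### 3.1 Estimation

The model has $p\ge2$ equations:

$$y_t=f_o(x_t)+\upsilon_t,\qquad t=1,\dots,T .$$

**ASSUMPTIONS FOR THE MULTI-EQUATION MODEL:** *i) the $x_t$ are i.i.d. with a continuous, strictly positive density on $[0,1]^q$; ii) the $\upsilon_t$ are i.i.d., independent of the regressors, with mean zero, finite fourth moments and covariance $\Sigma\succ0$; iii) $f_o$ and $L_1,\dots,L_p$ do not vary with $T$, $f_{oi}\in\mathcal H^m$, and $\Delta_i=L_i-\|f_{oi}\|^2_{Sob}>0$ for all $i$.* ■

These assumptions are maintained throughout.[1] For $\Lambda\succ0$, let $\hat f^\Lambda$ be any solution of

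$$\min_f\ \frac1T\sum_t[y_t-f(x_t)]'\Lambda[y_t-f(x_t)]\qquad\text{s.t.}\quad\|f_i\|_{Sob}^2\le L_i,\quad i=1,\dots,p.\tag{3.1.1}$$

A diagonal $\Lambda$ gives separate estimation of the equations, and $\Lambda=\Sigma^{-1}$ gives GLS.

### 3.2 The Limiting Error

For a positive diagonal matrix $D=\operatorname{diag}(d_1,\dots,d_p)$, put $M=\Lambda^{-1}D$ and $H(u)=(I+uM)^{-1}=(\Lambda+uD)^{-1}\Lambda$. Define

$$X=\int u\,H(u)\Sigma H(u)'\,d\omega,\qquad Y=\int H(u)\Sigma H(u)'\,d\omega.\tag{3.2.1}$$

**PROPOSITION 3.2.1:** *For each $\Lambda\succ0$ there is exactly one positive diagonal $D$ for which $X_{ii}=\Delta_i$, $i=1,\dots,p$.* ■

Let $X(\Lambda)$ and $Y(\Lambda)$ be the matrices (3.2.1) at this $D$.

**PROPOSITION 3.2.2:** *$Y(\Lambda)$ is continuous in $\Lambda$. Uniformly over compact sets of positive definite $\Lambda$,*

$$\kappa_T^{-1}\int(\hat f^\Lambda-f_o)(\hat f^\Lambda-f_o)'\,dP_x\xrightarrow{P}Y(\Lambda),\qquad\langle\hat f^\Lambda_i-f_{oi},\hat f^\Lambda_j-f_{oj}\rangle_{Sob}\xrightarrow{P}X_{ij}(\Lambda).$$

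*The first limit equals $Y(\Sigma^{-1})$ if $\Lambda$ is replaced by the inverse of the residual covariance matrix from separate estimation.* ■

Thus $Y$ measures the size of the estimation error and $X$ its roughness. The $\kappa_Td_i$ play the role of Lagrange multipliers, and they adjust until the roughness in each equation equals its slack. For diagonal $\Lambda$, (2.1) gives $Y_{ii}=V\Sigma_{ii}^\alpha\Delta_i^{1-\alpha}$. The relative error of Section 1 is therefore

$$\mathcal E_i(\Lambda)=\frac{Y_{ii}(\Lambda)}{V\,\Sigma_{ii}^\alpha\,\Delta_i^{1-\alpha}} .$$

It does not depend on the number of regressors or on their density.[2]

## 4. CHOICE OF THE WEIGHT MATRIX

### 4.1 Generalized Least Squares

Let $R_i^2=1-1/(\Sigma_{ii}\Sigma^{ii})$. It is zero exactly when the $i$-th error is uncorrelated with all the others.

**THEOREM 4.1.1:** *If $R_i^2=0$ then $\mathcal E_i(\Sigma^{-1})=1$. Otherwise $(1-R_i^2)^\alpha<\mathcal E_i(\Sigma^{-1})<1$.* ■

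To first order, then, no equation loses from GLS, whatever the slacks, and by Proposition 3.2.2 the same is true of feasible GLS. The lower limit is what separate estimation would achieve if the other errors were observed and partialled out. Section 4.3 shows that neither limit can be improved.

### 4.2 The Efficiency Bound

Define

$$Q=\max\{\,b'\Sigma^{-1}b:\ b_j=\pm\sqrt{\Delta_j},\ j=1,\dots,p\,\}.\tag{4.2.1}$$

Let $s$ be the sign vector of a maximizer. For small $\eta>0$ put $b_j=s_j(\Delta_j-\eta\Sigma_{jj})^{1/2}$, $Q_\eta=b'\Sigma^{-1}b$, $\ell=\Sigma^{-1}b/Q_\eta$, and

$$\Lambda_\eta=\eta^\alpha\operatorname{diag}(\ell_j/b_j)+\left[(Q_\eta+\eta)^\alpha-\eta^\alpha\right]\ell\ell'.\tag{4.2.2}$$

**THEOREM 4.2.1:** *(a) For every $\Lambda\succ0$ and every $i$,*

$$\mathcal E_i(\Lambda)>\left(\frac{\Delta_i}{\Sigma_{ii}\,Q}\right)^\alpha,\qquad\text{that is,}\qquad Y_{ii}(\Lambda)>V\Delta_i\,Q^{-\alpha}.$$

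*(b) For small $\eta$, $\Lambda_\eta\succ0$. As $\eta\downarrow0$, $Y_{ii}(\Lambda_\eta)\to V\Delta_iQ^{-\alpha}$ for all $i$ simultaneously.*

*(c) Computing $Q$, with $p$ part of the input, is NP-hard even when all $\Delta_i=1$.* ■

There is thus no trade-off between equations. Every weight matrix, including $\Sigma^{-1}$, is strictly improved in all equations by $\Lambda_\eta$ with $\eta$ small enough. These weights are close to rank one. They lead all equations to fill their slack with the same component of the noise, namely $\ell'\upsilon_t$, so that the pooled slack is absorbed at a high frequency. Each equation can take this component with either sign, which is why a combinatorial problem appears.

**COROLLARY 4.2.2:** *Let $\hat\Lambda_T\succ0$ depend on the data in any way, with condition number bounded in probability. Then, with probability tending to one, $\int(\hat f_i^{\hat\Lambda_T}-f_{oi})^2dP_x>\kappa_TV\Delta_iQ^{-\alpha}$ for all $i$.* ■

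With two equations, error correlation $\rho$ and $\Delta_1/\Sigma_{11}=\Delta_2/\Sigma_{22}$, the bound on $\mathcal E_i$ is $[(1-|\rho|)/2]^\alpha$. Table 1 compares it with GLS.

**TABLE 1: ERROR RELATIVE TO SEPARATE ESTIMATION** ($p=2$, $m=2$, $\Delta_1/\Sigma_{11}=\Delta_2/\Sigma_{22}$)

| Correlation | 0 | .5 | .8 | .95 |
|---|---|---|---|---|
| GLS, from (A.4) | 1.00 | .97 | .90 | .81 |
| Efficiency bound | .57 | .33 | .16 | .05 |

### 4.3 Unknown Slacks

The weights (4.2.2) require the slacks as well as $\Sigma$. We now hold $\Lambda$ fixed and let the slacks vary.

**PROPOSITION 4.3.1:** *Fix $\Lambda\succ0$, $i$ and $\Delta_i$. If $\Delta_j\to\infty$ for all $j\ne i$, then $\mathcal E_i(\Lambda)\to1$. If $\Delta_j\to0$ for all $j\ne i$, then*

$$\mathcal E_i(\Lambda)\to\left(\frac{[\Lambda\Sigma\Lambda]_{ii}}{\Lambda_{ii}^2\,\Sigma_{ii}}\right)^\alpha.\quad■$$

For GLS the second limit is $(1-R_i^2)^\alpha$, so both bounds of Theorem 4.1.1 are sharp. The proposition also identifies the part of Aitken's theorem that survives.

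**THEOREM 4.3.2:** *Suppose $\Lambda\succ0$ satisfies $\mathcal E_i(\Lambda)\le\mathcal E_i(\Sigma^{-1})$ for all $i$ and all positive slack vectors. Then $\Lambda=\Theta\Sigma^{-1}$ for a positive diagonal $\Theta$, and all of these inequalities are equalities.* ■

## 5. CONCLUDING REMARKS

With a norm bound on each equation, weighting matters even though the regressors are common. Feasible GLS needs no knowledge of the slacks, improves every correlated equation, and is not dominated by any one weight matrix across all slacks. At each particular slack vector it is nonetheless inefficient, by an amount that Theorem 4.2.1 determines.

These conclusions are first order and pointwise in $f_o$, with $T\to\infty$ before $\eta\downarrow0$. We make no claim about maximal risk over the Sobolev balls, true functions on their boundary, bounds chosen by cross validation, or weights that become singular as $T$ grows. In particular, (4.2.2) is a benchmark for what weighting can achieve at given bounds. An investigator who knew the slacks could also use them to tighten the bounds.

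## FOOTNOTES

[1] Continuity of the density and positive slack are additions to the assumptions of Yatchew and Bos (1997). Positive slack is what results from choosing bounds conservatively; their Figure 2 uses five times the true squared norms. Their conditions of bounded errors and $m>q/2$ are not needed.

[2] The proofs for Sections 3 and 4 use the Sobolev structure only through the injectivity of $S$, the continuity of the representors on a compact domain, and Corollary 2.2. They are valid for any exponent $\epsilon\in(0,1)$.

## APPENDIX 1 - PROOFS

We write $\kappa=\kappa_T$ and omit the subscript on Sobolev norms and inner products. Theorem 2.1 is proved in Appendix 2.

**PROOF OF COROLLARY 2.2:** Since $\log(1/\kappa)\sim\alpha\log T$, Theorem 2.1 gives $N(u/\kappa)/(T\kappa)\to\omega((0,u])$ for each $u>0$. This yields convergence of the sum over $\kappa a_k\le U$ for each fixed $U$. For large $T$ and $u\ge1$, it also gives $N(u/\kappa)/(T\kappa)\le Cu^\epsilon(1+\log u)^{q-1}$. As $|\varphi(u)|\le C/(1+u)$ and $\epsilon<1$, the remaining sum is uniformly small when $U$ is large. ■

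**PROOF OF PROPOSITION 3.2.1:** Let $K=(\Lambda+uD)^{-1}$ and, on $(0,\infty)^p$,

$$\psi(d)=\int\operatorname{tr}[K\Lambda\Sigma\Lambda]\,d\omega+\sum_id_i\Delta_i .$$

Then $\partial\psi/\partial d_i=\Delta_i-X_{ii}$. The second derivative of the integrand in a nonzero diagonal direction $E$ is $2u^2\operatorname{tr}[KEKEK\Lambda\Sigma\Lambda]>0$, so $\psi$ is strictly convex. Clearly $\psi\to\infty$ if some $d_i\to\infty$. The integrand is at least $cK_{ii}\ge c/(\Lambda_{ii}+ud_i)$ for some $c>0$, so $\psi\to\infty$ also if some $d_i\to0$. Hence $\psi$ has exactly one stationary point. ■

**COMMENT:** The next proof compares the constrained estimator with a penalized one having deterministic penalties. Shang (2026) uses such a comparison in the sequence model. The operator normalization in part a) is standard; see Caponnetto and De Vito (2007). ■

**PROOF OF PROPOSITION 3.2.2:** Let $S_T=T^{-1}\sum_tr_{x_t}\otimes r_{x_t}$, $B=(S+\kappa I)^{1/2}$ and $w_t=B^{-1}r_{x_t}$. For a vector of functions $g$, let

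$$|g|_\kappa^2=\sum_i\|Bg_i\|^2=\sum_i\left(\int g_i^2\,dP_x+\kappa\|g_i\|^2\right),$$

and let $g^{(k)}\in\mathbb R^p$ collect the coefficients of its components on $\phi_k$.

*a) The design.* The operator $E[w_t\otimes w_t]=B^{-1}SB^{-1}$ has eigenvalues $(1+\kappa a_k)^{-1}$. By Corollary 2.2, $E\|w_t\|^2=O(T\kappa)$. For each $h\in\mathcal H^m$,

$$\kappa\|B^{-1}h\|^2=\sum_k\frac{\kappa a_k}{1+\kappa a_k}\langle h,\phi_k\rangle^2\downarrow0\quad\text{as }\kappa\downarrow0.\tag{A.1}$$

For $h=r_x$ the left side is continuous in $x$, so the convergence is uniform by Dini's theorem. Hence $E\|w_t\|^4=o(1/\kappa)\,O(T\kappa)=o(T)$. In Hilbert-Schmidt norm it follows that

$$E\|B^{-1}(S_T-S)B^{-1}\|_{HS}^2\le E\|w_1\|^4/T\to0 .$$

*b) The errors.* Let $z_i=T^{-1}\sum_t\upsilon_{ti}w_t$. We claim that for bounded continuous $\gamma$,

$$\kappa^{-1}\sum_k\gamma(\kappa a_k)\,z^{(k)}z^{(k)\prime}\xrightarrow{P}\Sigma\int\frac{\gamma(u)}{1+u}\,d\omega.\tag{A.2}$$

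Define $G$ by $G\phi_k=\gamma(\kappa a_k)\phi_k$. The $(i,j)$ entry of the sum is $T^{-2}\sum_{s,t}\upsilon_{si}\upsilon_{tj}\langle w_s,Gw_t\rangle$. Its mean is $\Sigma_{ij}T^{-1}\sum_k\gamma(\kappa a_k)/(1+\kappa a_k)$, to which Corollary 2.2 applies. The terms with $s=t$ have total variance $O(T^{-3}E\|w_1\|^4)=o(T^{-2})$. The terms with $s\ne t$ have total second moment at most

$$CT^{-2}E\langle w_1,Gw_2\rangle^2\le CT^{-2}\sum_k(1+\kappa a_k)^{-2}=O(\kappa/T).$$

Both are $o(\kappa^2)$ because $T\kappa\to\infty$. This proves (A.2).

*c) A penalized problem.* Fix $\Lambda$ and take $D$ from Proposition 3.2.1. Below, $c$ and $C$ are positive constants that do not depend on $T$ or $\delta$. Define

$$J(g)=\sum_{i,j}\Lambda_{ij}\left[\langle g_i,Sg_j\rangle-2\langle z_i,Bg_j\rangle\right],\qquad\mathcal L(g)=J(g)+\kappa\sum_id_i(\|g_i\|^2-\Delta_i).$$

Minimizing coefficient by coefficient, the minimizer $\tilde g$ of $\mathcal L$ is given by $\tilde g^{(k)}=[a_k(1+\kappa a_k)]^{1/2}H(\kappa a_k)z^{(k)}$, and

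$$c\,|g-\tilde g|_\kappa^2\le\mathcal L(g)-\mathcal L(\tilde g)\le C\,|g-\tilde g|_\kappa^2 .$$

The entries of $(1+u)H(u)$ are bounded. Apply (A.2) with $\gamma$ equal to $(1+u)$, and then $u(1+u)$, times a product of two entries of $H(u)$. This gives

$$\kappa^{-1}\int\tilde g\tilde g'\,dP_x\xrightarrow{P}Y(\Lambda),\qquad\langle\tilde g_i,\tilde g_j\rangle\xrightarrow{P}X_{ij}(\Lambda).\tag{A.3}$$

*d) Comparison.* Fix a small $\delta>0$ and let $\Lambda^*\succ0$ be any weight with $\|\Lambda^*-\Lambda\|\le\delta$. Write $f=f_o+g$. Apart from a constant, the criterion (3.1.1) for $\Lambda^*$ is $J^*(g)$, obtained from $J$ by substituting $\Lambda^*$ for $\Lambda$ and $S_T$ for $S$. The constraints are $\|g_i\|^2+2\langle f_{oi},g_i\rangle\le\Delta_i$.

We have $|\langle f_{oi},g_i\rangle|\le\|B^{-1}f_{oi}\|\,|g|_\kappa$. So by part a) and (A.1)-(A.3), there is an event with probability tending to one on which, for all such $\Lambda^*$ and all $g$,

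$$|J^*(g)-J(g)|+\kappa\sum_i|\langle f_{oi},g_i\rangle|\le C\delta\,(\kappa+|g|_\kappa^2).$$

On this event we may also require $|\tilde g|_\kappa^2\le C\kappa$ and $\big|\|\tilde g_i\|^2-\Delta_i\big|\le\delta$. We may further require that $g^\delta=(1-\delta)\tilde g$ be feasible, since $\|g_i^\delta\|^2+2\langle f_{oi},g^\delta_i\rangle\xrightarrow{P}(1-\delta)^2\Delta_i<\Delta_i$.

Let $\hat g=\hat f^{\Lambda^*}-f_o$. It is feasible and satisfies $J^*(\hat g)\le J^*(g^\delta)$. Therefore

$$\mathcal L(\hat g)\le J(\hat g)-2\kappa\sum_id_i\langle f_{oi},\hat g_i\rangle\le J(g^\delta)+C\delta(\kappa+|\hat g|_\kappa^2).$$

Also

$$J(g^\delta)=\mathcal L(g^\delta)+\kappa\sum_id_i(\Delta_i-\|g_i^\delta\|^2)\le\mathcal L(\tilde g)+C\delta\kappa .$$

Together these give $c|\hat g-\tilde g|_\kappa^2\le C\delta(\kappa+|\hat g-\tilde g|_\kappa^2)$. For small $\delta$ we conclude that $|\hat g-\tilde g|_\kappa^2\le C\delta\kappa$.

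*e) Conclusion.* By d) and (A.3), with probability tending to one, the two sample matrices in the proposition, computed at any such $\Lambda^*$, lie within $C\sqrt\delta$ of $Y(\Lambda)$ and $X(\Lambda)$. Taking $\Lambda^*=\Lambda$ proves convergence at each $\Lambda$. Applying that convergence at $\Lambda^*$ shows that $X$ and $Y$ are continuous. A finite cover of a compact set then gives uniformity.

Finally, under separate estimation parts a) and d) give $T^{-1}\sum_t\hat g_i(x_t)^2\xrightarrow{P}0$. The residual covariance matrix is thus consistent for $\Sigma$, and the last assertion follows from uniformity and continuity. ■

**PROOF OF THEOREM 4.1.1:** For $\Lambda=\Sigma^{-1}$ put $A=D^{1/2}\Sigma D^{1/2}$. Then $H\Sigma H'=D^{-1/2}A(I+uA)^{-2}D^{-1/2}$, so by (2.1)

$$X=D^{-1/2}A^{-\epsilon}D^{-1/2},\qquad Y=V\,D^{-1/2}A^{1-\epsilon}D^{-1/2}.$$

Let $\nu(s)=[A^s]_{ii}$. By the spectral theorem this is the $s$-th moment of a positive random variable taking values among the eigenvalues of $A$. Since $\nu(1)=d_i\Sigma_{ii}$, $\nu(-1)=\Sigma^{ii}/d_i$ and $\nu(-\epsilon)=d_i\Delta_i$,

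$$\mathcal E_i(\Sigma^{-1})=\frac{\nu(1-\epsilon)}{\nu(1)^\alpha\,\nu(-\epsilon)^{1-\alpha}},\qquad1-R_i^2=\frac1{\nu(1)\nu(-1)}.\tag{A.4}$$

The random variable is degenerate exactly when $R_i^2=0$, and then $\mathcal E_i=1$. Suppose it is not degenerate. As $1-\epsilon=\alpha\cdot1+(1-\alpha)(-\epsilon)$, Hölder's inequality gives $\mathcal E_i<1$. Jensen's inequality gives $\nu(1-\epsilon)>\nu(-1)^{\epsilon-1}$ and $\nu(-\epsilon)<\nu(-1)^\epsilon$. Hence

$$\frac{\mathcal E_i(\Sigma^{-1})}{(1-R_i^2)^\alpha}=\frac{\nu(1-\epsilon)\,\nu(-1)^\alpha}{\nu(-\epsilon)^{1-\alpha}}>\nu(-1)^{\epsilon-1+\alpha-\epsilon(1-\alpha)}=1.\quad■$$

**COMMENT:** For other weights $M\Sigma$ need not be symmetric, and $X$ and $Y$ contain cross terms of either sign. Lemmas 1 and 2 control these terms. Write $F[s,t]=(F(s)-F(t))/(s-t)$, with $F[s,s]=F'(s)$, and let $\mathbb C^+$ be the open upper half plane. We use the following part of the theorem of Löwner (1934) (see Bhatia (1997, Chapter V)). If a real function $F$ on an open interval has an analytic continuation that maps $\mathbb C^+$ into $\mathbb C^+$, then the matrix $(F[t_j,t_k])$ is positive semidefinite for any points $t_1,\dots,t_p$ of the interval. The inversion in Lemma 1 is of a kind familiar in free probability (Biane (1997)). ■

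**LEMMA 1:** *For $s>0$ let*

$$\xi(s)=s+s^{-\epsilon}/\epsilon,\qquad\zeta(s)=(s^{1-\epsilon}+Vs^{-\epsilon})/\epsilon .$$

*Let $\xi^{-1}$ be the inverse of $\xi$ on $(1,\infty)$, where $\xi'(s)=1-s^{-1-\epsilon}>0$. Then $F=\zeta\circ\xi^{-1}$ has an analytic continuation mapping $\mathbb C^+$ into $\mathbb C^+$.* ■

**PROOF:** Extend $\xi$ and $\zeta$ using principal powers. For $w\in\mathbb C^+$ consider $\Phi(s)=w-s^{-\epsilon}/\epsilon$. Since $\operatorname{Im}s^{-\epsilon}<0$ on $\mathbb C^+$, $\Phi$ maps $\mathbb C^+$ into itself. It also maps the compact convex set

$$\{s:\operatorname{Im}s\ge\operatorname{Im}w,\ |s|\le|w|+(\operatorname{Im}w)^{-\epsilon}/\epsilon\}$$

into itself, so it has a fixed point by Brouwer's theorem. By the Schwarz lemma, a holomorphic self-map of $\mathbb C^+$ other than the identity has at most one fixed point. Thus $\xi$ is a holomorphic bijection from $\Omega=\{s\in\mathbb C^+:\operatorname{Im}\xi(s)>0\}$ onto $\mathbb C^+$, and its inverse is holomorphic.

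Near a real $s>1$ we have $\xi'(s)>0$, so the local inverse of $\xi$ sends a small upper half disc into $\mathbb C^+$. By uniqueness it agrees there with the inverse just constructed. Hence the latter continues $\xi^{-1}$, and it remains to prove that $\operatorname{Im}\zeta>0$ on $\Omega$.

Write $s=\varrho e^{i\theta}$ with $0<\theta<\pi$, and let $h(x)=\log(\sin x/x)$. Taking imaginary parts,

$$\operatorname{Im}\xi(s)>0\iff(1+\epsilon)\log\varrho>h(\epsilon\theta)-h(\theta),$$

$$\operatorname{Im}\zeta(s)>0\iff\log\varrho>h(\epsilon\theta)-h((1-\epsilon)\theta).$$

The first condition implies the second provided that $(1+\epsilon)h((1-\epsilon)\theta)\ge h(\theta)+\epsilon h(\epsilon\theta)$. Now $h(0)=0$, $h\le0$, and $h''(x)=x^{-2}-(\sin x)^{-2}<0$ on $(0,\pi)$. By concavity,

$$(1+\epsilon)h((1-\epsilon)\theta)\ge(1-\epsilon^2)h(\theta)\ge h(\theta)\ge h(\theta)+\epsilon h(\epsilon\theta).\quad■$$

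**LEMMA 2:** *Let $M$ be a real diagonalizable matrix with positive eigenvalues, and define $X,Y$ by (3.2.1) with $H(u)=(I+uM)^{-1}$. If $X\prec\beta\Sigma$, then $Y\succeq V\beta^{-\alpha}X$.* ■

**PROOF:** Replacing $M$ by $cM$ multiplies $X$ by $c^{-1-\epsilon}$ and $Y$ by $c^{-\epsilon}$. Taking $c=\beta^\alpha$ reduces the claim to the case $\beta=1$.

Write $M=U\operatorname{diag}(\mu_j)U^{-1}$ with $U$ real, and put $\Gamma=U^{-1}\Sigma(U^{-1})'$. By (2.1),

$$U^{-1}(\Sigma-X)(U^{-1})'=\big(\xi[\mu_j,\mu_k]\,\Gamma_{jk}\big),\qquad U^{-1}(Y-VX)(U^{-1})'=\big(\zeta[\mu_j,\mu_k]\,\Gamma_{jk}\big).$$

The first matrix is positive definite by hypothesis. Its diagonal shows that $\xi'(\mu_j)>0$, so every $\mu_j>1$. Consequently

$$\zeta[\mu_j,\mu_k]=F[\xi(\mu_j),\xi(\mu_k)]\;\xi[\mu_j,\mu_k].$$

The second matrix is therefore the entrywise product of the first with $(F[\xi(\mu_j),\xi(\mu_k)])$. The latter is positive semidefinite by Lemma 1 and Löwner's theorem. An entrywise product of positive semidefinite matrices is positive semidefinite, so $Y\succeq VX$. ■

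**PROOF OF THEOREM 4.2.1:** *a)* The matrix $X=X(\Lambda)$ is positive definite with diagonal entries $\Delta_j$. Given a vector $v\ne0$, choose $b_j=\pm\sqrt{\Delta_j}$ with $b_jv_j\ge0$. Then

$$v'Xv\le\Big(\sum_j|v_j|\sqrt{\Delta_j}\Big)^2=(b'v)^2\le(b'\Sigma^{-1}b)(v'\Sigma v)\le Q\,v'\Sigma v .$$

The first inequality is strict if $v$ has two nonzero entries. If instead $v=e_j$, averaging over all sign vectors in (4.2.1) gives

$$Q\ge\sum_k\Delta_k\Sigma^{kk}>\Delta_j\Sigma^{jj}\ge\Delta_j/\Sigma_{jj}.$$

Thus $X\prec Q\Sigma$, and so $X\prec\beta\Sigma$ for some $\beta<Q$. The matrix $M=\Lambda^{-1}D$ is similar to $D^{1/2}\Lambda^{-1}D^{1/2}\succ0$. Lemma 2 now gives $Y_{ii}\ge V\beta^{-\alpha}\Delta_i>VQ^{-\alpha}\Delta_i$.

*b)* Let $b^o$ be the maximizer in (4.2.1) with signs $s$. Reversing its $j$-th sign cannot increase the quadratic form, so $\sum_{k\ne j}b^o_j\Sigma^{jk}b^o_k\ge0$. Hence $b^o_j[\Sigma^{-1}b^o]_j\ge\Sigma^{jj}\Delta_j>0$. By continuity, $D=\operatorname{diag}(\ell_j/b_j)$ is positive for small $\eta$, and then $\Lambda_\eta\succ0$.

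Since $\ell'b=1$, the matrix $P=b\ell'$ is a projection. Since $D^{-1}\ell=b$,

$$M=\Lambda_\eta^{-1}D=(Q_\eta+\eta)^{-\alpha}P+\eta^{-\alpha}(I-P).$$

Moreover $P\Sigma=P\Sigma P'=bb'/Q_\eta$. Therefore $P\Sigma(I-P)'=0$ and $(I-P)\Sigma(I-P)'=\Sigma-bb'/Q_\eta$. Using (2.1) and $\alpha\epsilon=1-\alpha$,

$$X=(Q_\eta+\eta)\frac{bb'}{Q_\eta}+\eta\left(\Sigma-\frac{bb'}{Q_\eta}\right)=bb'+\eta\Sigma,$$

$$Y=V(Q_\eta+\eta)^{1-\alpha}\frac{bb'}{Q_\eta}+V\eta^{1-\alpha}\left(\Sigma-\frac{bb'}{Q_\eta}\right).$$

The first line gives $X_{jj}=\Delta_j$, so $D$ is the matrix of Proposition 3.2.1 and $Y=Y(\Lambda_\eta)$. The second shows that $Y(\Lambda_\eta)\to VQ^{-\alpha}b^ob^{o\prime}$.

*c)* Given a graph on $p$ vertices, let $\Sigma^{-1}$ be the identity plus its Laplacian, and let all $\Delta_j=1$. Then $s'\Sigma^{-1}s=p+\sum_{\text{edges }jk}(s_j-s_k)^2$. So $(Q-p)/4$ is the size of a maximum cut, whose computation is NP-hard (Garey, Johnson and Stockmeyer (1976)). ■

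**PROOF OF COROLLARY 4.2.2:** Rescaling $\Lambda$ does not change (3.1.1). After rescaling, $\hat\Lambda_T$ lies in a fixed compact set of positive definite matrices with probability arbitrarily close to one for large $T$. On that set $Y_{ii}(\Lambda)-V\Delta_iQ^{-\alpha}$ is continuous and positive, hence bounded away from zero. Apply the uniform convergence in Proposition 3.2.2. ■

**PROOF OF PROPOSITION 4.3.1:** Let $\Lambda_{-j}$ and $D_{-j}$ omit row and column $j$, and let $\lambda_j$ be column $j$ of $\Lambda$ without its $j$-th entry. Partitioned inversion gives

$$(\Lambda+uD)^{-1}e_j=\frac{v_j(u)}{ud_j+s_j(u)},\qquad s_j(u)=\Lambda_{jj}-\lambda_j'(\Lambda_{-j}+uD_{-j})^{-1}\lambda_j .$$

Here $v_j(u)$ has $j$-th entry one and remaining entries $-(\Lambda_{-j}+uD_{-j})^{-1}\lambda_j$. Both $|v_j|$ and $s_j$ lie between positive constants that depend only on $\Lambda$. Hence

$$[H\Sigma H']_{jj}=\frac{v_j'\Lambda\Sigma\Lambda v_j}{(ud_j+s_j)^2}$$

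lies between constant multiples of $(1+ud_j)^{-2}$, and $\Delta_j=X_{jj}$ lies between constant multiples of $d_j^{-1-\epsilon}$. In particular $d_i$ stays in a compact subset of $(0,\infty)$, and along subsequences we may assume that it converges.

If $\Delta_j\to0$ for all $j\ne i$, then those $d_j\to\infty$, so $v_i\to e_i$ and $s_i\to\Lambda_{ii}$. If $\Delta_j\to\infty$ for all $j\ne i$, then those $d_j\to0$, so $s_i\to1/[\Lambda^{-1}]_{ii}$ and $v_i/s_i\to\Lambda^{-1}e_i$. In either case

$$[H\Sigma H']_{ii}\to\frac{\sigma^2}{(1+\mu u)^2}$$

for some $\mu>0$. The constant is $\sigma^2=[\Lambda\Sigma\Lambda]_{ii}/\Lambda_{ii}^2$ in the first case and $\sigma^2=\Sigma_{ii}$ in the second. Dominated convergence gives $\Delta_i=\sigma^2\mu^{-1-\epsilon}$ and $Y_{ii}\to V\sigma^2\mu^{-\epsilon}=V\sigma^{2\alpha}\Delta_i^{1-\alpha}$. ■

**PROOF OF THEOREM 4.3.2:** The quantity $[\Lambda\Sigma\Lambda]_{ii}/\Lambda_{ii}^2$ equals $v'\Sigma v$ at $v=\Lambda e_i/\Lambda_{ii}$. Among vectors with $i$-th entry one, $v'\Sigma v$ is uniquely minimized by $\Sigma^{-1}e_i/\Sigma^{ii}$. By the hypothesis and Proposition 4.3.1, each row of $\Lambda$ must therefore be a positive multiple of the same row of $\Sigma^{-1}$. That is, $\Lambda=\Theta\Sigma^{-1}$. Since $\Lambda^{-1}(\Theta D)=\Sigma D$, the uniqueness in Proposition 3.2.1 gives $Y(\Lambda)=Y(\Sigma^{-1})$ at every slack vector. ■

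## APPENDIX 2 - CALCULATION OF EIGENVALUE COUNTS

We prove Theorem 2.1. By the min-max principle, $N(\tau)$ is the largest dimension of a subspace of $\mathcal H^m$ on which $\|f\|^2\le\tau\int f^2p_x$.

*One variable.* On an interval of length $h$, consider the eigenvalues of $\sum_{j=0}^m\int(f^{(j)})^2$ relative to $\int f^2$. All are at least one. With periodic boundary conditions they are $\sum_{j=0}^m(2\pi k/h)^{2j}$, $k\in\mathbb Z$. Passing to the unrestricted space, or to functions whose derivatives of order below $m$ vanish at both ends, adds or removes $m$ dimensions. Each count therefore changes by at most $m$. For either of these two spaces, let $\beta_k$ be the eigenvalues raised to the power $\epsilon$. Then

$$n_1(z)=\#\{k:\beta_k\le z\}=hz/\pi+O(1),\qquad z\ge1 .$$

*Several variables.* In a tensor product the eigenvalues multiply, so the corresponding counts satisfy $n_{j+1}(z)=\sum_{\beta_k\le z}n_j(z/\beta_k)$. Summation by parts gives, for integers $l\ge0$,

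$$\sum_{\beta_k\le z}\beta_k^{-1}\log^l(z/\beta_k)=\frac h\pi\,\frac{\log^{l+1}z}{l+1}+O\big((1+\log z)^l\big).$$

By induction, for $j\ge2$,

$$n_j(z)=\left(\frac h\pi\right)^j\frac{z\log^{j-1}z}{(j-1)!}+O\big(z(1+\log z)^{j-2}\big).$$

On a cube of side $h$ with constant weight $w$, the number of eigenvalues up to $\tau$ is thus

$$n_q\big((w\tau)^\epsilon\big)\sim h^qw^\epsilon\,\frac{\epsilon^{q-1}}{\pi^q(q-1)!}\,\tau^\epsilon(\log\tau)^{q-1}.$$

*Variable density.* Divide $[0,1]^q$ into cubes of side $h$. The tensor product spaces with vanishing boundary conditions on these cubes, extended by zero, form an orthogonal sum inside $\mathcal H^m$. Replacing $p_x$ by its minimum on each cube then gives a lower bound for $N(\tau)$. Conversely, restriction embeds $\mathcal H^m$ isometrically in the sum of the unrestricted tensor product spaces on the cubes. Replacing $p_x$ by its maximum on each cube then gives an upper bound.

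Divide both bounds by $\tau^\epsilon(\log\tau)^{q-1}$ and let $\tau\to\infty$. The limits are $\epsilon^{q-1}/(\pi^q(q-1)!)$ times the lower and upper Riemann sums for $\int p_x^\epsilon$. Letting $h\to0$ completes the proof. ■
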